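\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Recycling Labels at the Optimal Rate:\\ Active Least Squares for Models That Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed linear model of dimension $d$ can be fitted to an arbitrary target, within a factor $1+\varepsilon$ of the best squared error, from $O(d/\varepsilon)$ well-chosen labels. When features arrive one at a time and labels must be reused, the known sampling schemes need order $d\log d$ labels even for constant $\varepsilon$. We remove the logarithm. From a single Poisson process we construct a weighted sample for every finite-dimensional model at once. Each sample has expected size $O(d/\varepsilon)$ and gives an unbiased least-squares estimator with factor $1+\varepsilon$. The samples of two models $V$ and $W$ differ in $O(\|P_V-P_W\|_1/\varepsilon)$ points in expectation, where $\|P_V-P_W\|_1$ is the trace distance between their orthogonal projectors. Hence, along any sequence of models chosen independently of the sampler, adding or deleting a feature costs $O(1/\varepsilon)$ new labels in every dimension. For nested models we also attain the optimal total $(1+o(1))d/\varepsilon$ as $\varepsilon\to0$, and we show that on a finite domain four labels per feature give a factor of three.
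\end{abstract}

\section{Introduction}

Active least squares is the problem of approximating an unknown function $f\in L^2(X,\mu)$ from a few labels
\[
y_i=f(x_i),\qquad i=1,\dots,N,
\]
at points chosen by the learner. The learner knows $\mu$ and a \emph{model}, that is, a subspace $V\subset L^2(X,\mu)$ of dimension $d$. It must return $\widehat f\in V$ with
\begin{equation}\label{eq:goal}
\E\|f-\widehat f\|^2\le(1+\varepsilon)\,\|f-P_Vf\|^2\qquad\text{for every }f,
\end{equation}
where $P_V$ is the orthogonal projector onto $V$. The problem appears in experimental design, in surrogate modelling, and in regression on a large unlabeled data set; see the survey \cite{adcock}. In these applications a label is an experiment or a simulation, and the number of labels is the main cost.

For a single model this cost is well understood. Independent sampling from the leverage score, or Christoffel, density gives a stable least-squares problem with $O(d\log d)$ points \cite{cm}. Coupon collecting shows that independent draws need the logarithm. Chen and Price \cite{cp} used the barrier method of \cite{bss,ls} to reach $O(d/\varepsilon)$ labels, and they proved that this order is optimal. Further bounds in expectation with a linear budget are due to Dolbeault and Cohen \cite{dco} and to Dolbeault and Chkifa \cite{dch}. Volume sampling gives unbiased estimators from $O(d\log d+d/\varepsilon)$ labels \cite{dwh}.

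The model, however, often changes after labels have been bought. Features are added, removed or retrained, and a good fit is wanted at every stage. Running an optimal method afresh on each of the spaces $V_1\subset\dots\subset V_d$ costs order $d^2/\varepsilon$ labels. If the whole sequence is known in advance, one can sample only for the dimensions $1,2,4,\dots$ and project onto the smaller spaces. This is not possible when the next feature is unknown. For that case, Arras, Bachmayr and Cohen \cite{abc} and Migliorati \cite{mig} showed how to recycle Christoffel samples, at a total cost of order $d\log d$. Their analyses rest on the independence of the sample points. The methods with a linear budget give up this independence: each point is selected in view of the others, so a small change in the model may propagate through the whole sample. Dolbeault and Chkifa point out that their procedure is not hierarchical \cite[Section~1]{dch}.

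These two lines of work leave open whether a linear budget is compatible with recycling. We show that it is. We construct a barrier-type sampler in which the effect of changing one feature spreads to only $O(1/\varepsilon)$ points in expectation, whatever the dimension. To our knowledge, no earlier scheme achieves $o(d\log d)$ labels for general nested models revealed one at a time.

\subsection{Methodology}\label{sec:method}

Let $X$ be a standard Borel space with a $\sigma$-finite measure $\mu$. A data set of $n$ points corresponds to counting measure on $\{1,\dots,n\}$. Fix a parameter $c\ge225$. The only source of randomness is a Poisson process $\Pi$ of points
\[
(x,a,t)\in X\times(0,\infty)\times(0,1)\qquad\text{with intensity }\ d\mu(x)\,da\,dt .
\]
We call $a$ the height and $t$ the time of a point. The same process is used for all models. Define
\begin{equation}\label{eq:weight}
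\psi(v)=\frac3c\,(1-v)_+^2,\qquad
\omega(a,\kappa)=\frac1\kappa\cdot\frac{\psi(a/(c\kappa))}{1-\psi(a/(c\kappa))},\qquad \omega(a,0)=0 .
\end{equation}
For each $a>0$, the function $\omega(a,\cdot)$ is continuously differentiable on $[0,\infty)$ and vanishes on $[0,a/c]$.

Let $V$ be a model with orthonormal basis $u=(u_1,\dots,u_d)^\top$, and put $s_t=1-t$. We go through $\Pi$ in order of time and accept some of its points $(x_i,a_i,T_i)$, with weights $\omega_i$. The state at time $t<1$ is
\begin{equation}\label{eq:state}
\nu_t=s_t\mu+\sum_{T_i\le t}\omega_i\delta_{x_i},\qquad
Z_t=\int uu^\top d\nu_t,\qquad M_t=Z_t^{-1},\qquad \kappa_t(x)=u(x)^\top M_tu(x).
\end{equation}
The sampling rule is
\begin{equation}\label{eq:rule}
\text{accept }(x,a,t)\text{ if }a<c\,\kappa_{t-}(x),\text{ and give it the weight }\omega\bigl(a,\kappa_{t-}(x)\bigr).
\end{equation}
Thus $\mu$ is withdrawn at unit speed and replaced by weighted points.

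Since $Z_t\succeq s_tI$, only points with $a<c|u(x)|^2/s_T$ can be accepted up to a time $T<1$. Almost surely there are finitely many of these and their times are distinct, so the recursion is well defined. Let $S(V)\subset\Pi$ be the set of accepted points, with $S(\{0\})=\emptyset$. Up to a null event, the set and its weights do not depend on the choice of basis. The estimator is ordinary weighted least squares,
\begin{equation}\label{eq:ls}
\widehat f_V=\argmin_{v\in V}\sum_i\omega_i\bigl(f(x_i)-v(x_i)\bigr)^2,
\quad\text{with Gram matrix}\quad G_V=\sum_i\omega_i\,u(x_i)u(x_i)^\top .
\end{equation}
A point that belongs to several samples is labeled once. Its weight may differ from one model to another.

Sampling in proportion to a shifted inverse Gram matrix comes from \cite{bss,ls}. The version closest to ours is \cite{dch}, which keeps only a lower barrier and controls its potential in expectation. Coupling different distributions by thresholding common random points is the method of correlated sampling \cite{kt,leg}, and we measure stability as in the study of Lipschitz continuous algorithms \cite{ky}. What we add is the profile $\psi$ and its analysis. Its mass makes $M_t$ a martingale, and its shape limits the feedback of a perturbation on later decisions.

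\subsection{Main results}

Our main theorem says that the samples are small, accurate, and Lipschitz in the model.

\begin{theorem}[Stable sampling at the optimal rate]\label{thm:main}
Let $c\ge225$. For all finite-dimensional subspaces $V,W\subset L^2(X,\mu)$ and every $f\in L^2(X,\mu)$:
\begin{enumerate}
\item[(i)] $\E\,\#S(V)=c\dim V$.
\item[(ii)] The estimator \eqref{eq:ls} is almost surely unique, $\E\widehat f_V=P_Vf$, and
\[
\E\|f-\widehat f_V\|^2\le\Bigl(1+\frac{34}{c}\Bigr)\|f-P_Vf\|^2 .
\]
\item[(iii)] $\E\,\#\bigl(S(V)\sd S(W)\bigr)\le35\,c\,\|P_V-P_W\|_1$.
\end{enumerate}
\end{theorem}

The choice $c=\max\{225,34/\varepsilon\}$ gives \eqref{eq:goal}. Parts (i) and (ii) concern a single model, for which they give an unbiased estimator of the size asked for in \cite[Section~3.3]{dw}. Our subject is part (iii), which allows labels to be reused.

\begin{corollary}\label{cor:seq}
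Let $V_0=\{0\},V_1,V_2,\dots$ be a fixed sequence of models, revealed one at a time. Computing $\widehat f_{V_j}$ at step $j$ requires at most $18c\,\|P_{V_j}-P_{V_{j-1}}\|_1$ new labels in expectation. In particular, adding or deleting one feature costs at most $18c$ labels. If the models are nested, the first $m$ steps together cost at most $18c\dim V_m$ labels.
\end{corollary}

The proof of Theorem~\ref{thm:main} has two parts, one for a fixed model and one for a moving model. For the first, fix $f\in L^2(X,\mu)$ and $b\in\R^d$, and set
\begin{equation}\label{eq:theta}
\theta_t=M_t\Bigl(\int uf\,d\nu_t-b\Bigr),\qquad g_t=f-u^\top\theta_t .
\end{equation}
When $b=0$, the function $g_t$ is the least-squares residual of $f$ under $\nu_t$. When $f=0$, we have $\theta_t=-M_tb$. So one statement controls both the estimator and the inverse Gram matrix.

\begin{theorem}\label{thm:fixed}
The process $(\theta_t)_{0\le t<1}$ is a martingale, and $\sup_{t<1}\E|\theta_t-\theta_0|^2\le\frac{34}{c}\|g_0\|^2$.
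\end{theorem}

The second part treats the rotation of a single feature.

\begin{proposition}\label{prop:rot}
Let $z,u_1,\dots,u_d$ be orthonormal, and let $V^\tau=\spn(u_1\cos\tau+z\sin\tau,\,u_2,\dots,u_d)$. Then for every $\varphi\ge0$,
\[
\E\,\#\bigl(S(V^0)\sd S(V^\varphi)\bigr)\le22\,c\,\varphi .
\]
\end{proposition}

The constants in Theorem~\ref{thm:main} are large. For nested models, other linear estimators give much better ones, both at high accuracy and at a small budget.

\begin{theorem}\label{thm:nested}
Let $V_1\subset V_2\subset\cdots$ be a fixed sequence with $\dim V_d=d$, revealed one at a time. In each case below there is a procedure that outputs at step $d$ a linear estimator $\widehat f_d\in V_d$ with the stated properties, for every $d$ and every $f$. Here $N_d$ is the total number of labels read in steps $1,\dots,d$.
\begin{enumerate}
\item[(a)] For $0<\varepsilon\le1$, the estimator is unbiased, satisfies \eqref{eq:goal} for $V_d$, and
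\[
\E N_d\le\frac d\varepsilon+\frac{4051\,d}{\sqrt\varepsilon}.
\]
\item[(b)] For finite $X$ and $\lambda>0$,
\[
\E N_d\le(2+2\lambda)d\qquad\text{and}\qquad\E\|f-\widehat f_d\|^2\le\Bigl(2+\frac1\lambda\Bigr)\|f-P_{V_d}f\|^2 .
\]
\end{enumerate}
\end{theorem}

The leading term in (a) is needed even for one model. This is a standard observation (compare \cite{cp} and \cite[Remark~3.5]{dch}), which we record in the form we need.

\begin{proposition}\label{prop:lower}
Let $X$ consist of $d$ blocks of $n$ points, with counting measure, and let $V$ be the space of functions that are constant on each block. Any procedure with output in $V$ that satisfies \eqref{eq:goal} has worst-case expected label count at least $d/(\varepsilon+2/n)$.
\end{proposition}

\subsection{Discussion}

By Theorem~\ref{thm:nested}(a) and Proposition~\ref{prop:lower}, fitting every model in a growing hierarchy has the same worst-case cost, to leading order, as fitting the last one. Taking $W=\{0\}$ shows that the order $1/\varepsilon$ of the Lipschitz constant in Theorem~\ref{thm:main}(iii) is also optimal. The sample $S(V)$ does not depend on the models visited before $V$, so one may backtrack or explore several branches with one pool of labels.

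Theorem~\ref{thm:main} also covers noisy labels. Take $\mu$ to be the joint law of an input and its response, let $f$ be the response, and let the features depend only on the input. The rule \eqref{eq:rule} then never looks at a response.

Our guarantees are expectations, stated for each step separately. The models must be independent of the sampler's randomness. They may come from unlabeled data, from other tasks or from a separate validation set, but our results do not cover features chosen by inspecting the sample that is being reused. On a space without atoms, such a feature could be altered at every sampled point without changing it as an element of $L^2$. Finally, the sampler of Theorem~\ref{thm:main} runs in expected polynomial time (Appendix~\ref{app:impl}), whereas Theorem~\ref{thm:nested}(b) uses a coupling for which we know no efficient algorithm.

\subsection{Organization of the paper}

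Section~\ref{sec:reduction} reduces arbitrary changes of the model to rotations, and Section~\ref{sec:mainproof} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:seq}. Sections~\ref{sec:fixed} and~\ref{sec:aux} treat a fixed model, Section~\ref{sec:rot} a rotating model, and Section~\ref{sec:nested} nested models. The appendices contain the implementation, two auxiliary proofs, and the known results that we use.

\subsection{Notation}

We write $\|\cdot\|$ for the norm of $L^2(X,\mu)$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the semidefinite order. The symbols $\#$ and $\sd$ denote cardinality and symmetric difference. The leverage function of $V$ is $\ell_V=|u|^2$. The filtration $(\F_t)$ is generated by the points of $\Pi$ with time at most $t$. We set
\[
R_t(x)=\frac{s_t\,|M_tu(x)|^2}{\kappa_t(x)},
\]
with $R_t(x)=0$ where $u(x)=0$. Since $s_tM_t\preceq I$, we have $0\le R_t\le1$. We will use three integrals of the profile:
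\begin{equation}\label{eq:psi}
c\int_0^1\psi\,dv=1,\qquad
\alpha:=c\int_0^1\psi^2\,dv=\frac9{5c}\le\frac1{125},\qquad
c\int_0^1\bigl|(v\psi)'\bigr|\,dv=\frac89 .
\end{equation}
The last holds because $3v(1-v)^2$ increases from $0$ to $4/9$ and then decreases to $0$.

\section{Proof of the main theorem}

We first derive Theorem~\ref{thm:main} from Theorem~\ref{thm:fixed} and Proposition~\ref{prop:rot}, and then prove those two statements. Both rest on one computation: the rank-one updates at accepted points cancel, on average, the effect of withdrawing $\mu$.

\subsection{Reduction to plane rotations}\label{sec:reduction}

\begin{lemma}\label{lem:reduction}
Proposition~\ref{prop:rot} implies Theorem~\ref{thm:main}(iii).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The function $\rho(V,W)=\E\,\#(S(V)\sd S(W))$ is symmetric and satisfies the triangle inequality.

First let $W=V\oplus\spn(z)$, where $z\perp V$ has norm one. Adjoin to $X$ an atom $*$ of mass one, extend all functions by zero, and extend $\Pi$ independently over the atom. For the model $V\oplus\spn(\mathbf 1_*)$, the matrix $Z_t$ is block diagonal. Points over $X$ read and update only the block of $V$, and points over $*$ only the other block. So the part of this sample over $X$ is $S(V)$. Rotating $\mathbf 1_*$ into $z$ through the angle $\pi/2$ gives $W$, whose sample is not affected by the extension. Hence $\rho(V,W)\le11\pi c$.

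In general, suppose that $p=\dim V\le q=\dim W$. The singular value decomposition gives orthonormal bases $(v_i)$ of $V$ and $(w_j)$ of $W$ with $\langle v_i,w_j\rangle=\delta_{ij}\cos\varphi_i$ and $\varphi_i\in[0,\pi/2]$. The spaces $\spn(v_i,w_i)$ for $i\le p$ and $\spn(w_j)$ for $j>p$ are mutually orthogonal, so
\[
\|P_V-P_W\|_1=2\sum_{i\le p}\sin\varphi_i+(q-p).
\]
Rotate $v_i$ into $w_i$ for one $i$ at a time, and then add $w_{p+1},\dots,w_q$. Since $\varphi_i\le\frac\pi2\sin\varphi_i$,
\[
\rho(V,W)\le22c\sum_{i\le p}\varphi_i+11\pi c\,(q-p)\le11\pi c\,\|P_V-P_W\|_1 ,
\]
and $11\pi<35$.
\end{proof}

\subsection{Proof of Main Result}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Size.} By Theorem~\ref{thm:fixed} with $f=0$, we have $\E M_t=M_0=I$. The compensation formula \eqref{eq:comp} gives
\[
\E\,\#S(V)=c\int_0^1\E\int\kappa_t\,d\mu\,dt=c\int_0^1\E\Tr M_t\,dt=cd .
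\]

\noindent\textbf{Accuracy.} The sample is almost surely finite, so $Z_t=G_V+s_tI$ for $t$ close to $1$. If $G_V$ is singular, then $\Tr M_t\to\infty$ as $t\to1$. By Fatou's lemma and $\E\Tr M_t=d$, this has probability zero.

Now take $b=0$ in \eqref{eq:theta}. Then $u^\top\theta_0=P_Vf$ and $g_0=f-P_Vf$. As $t\to1$, the vector $\theta_t$ converges almost surely to $G_V^{-1}\sum_i\omega_iu(x_i)f(x_i)$, which is the coefficient vector of $\widehat f_V$. By Theorem~\ref{thm:fixed} the martingale is bounded in $L^2$, so it also converges in $L^2$. Therefore
\[
\E\widehat f_V=P_Vf,\qquad\E\|\widehat f_V-P_Vf\|^2\le\frac{34}c\|f-P_Vf\|^2 .
\]
Part (ii) follows from the Pythagorean theorem.

\smallskip
\noindent\textbf{Stability.} Combine Proposition~\ref{prop:rot} and Lemma~\ref{lem:reduction}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
Write $S_j=S(V_j)$. New labels are needed only on $S_j\setminus S_{j-1}$, and
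\[
2\,\#(S_j\setminus S_{j-1})=\#(S_j\sd S_{j-1})+\#S_j-\#S_{j-1}.
\]
Take expectations and use $\dim V_j-\dim V_{j-1}\le\|P_{V_j}-P_{V_{j-1}}\|_1$. If one of the two spaces contains the other, this trace norm is the absolute difference of their dimensions.
\end{proof}

\subsection{Main Result for a Fixed Model}\label{sec:fixed}

We begin with an exact formula for the fluctuations of \eqref{eq:theta}.

\begin{lemma}\label{lem:mart}
The process $(\theta_t)_{0\le t<1}$ is a martingale with finite second moments. For $0\le r\le t<1$,
\begin{align}
\E\|g_t-g_r\|^2=\E|\theta_t-\theta_r|^2&=\alpha\int_r^t\E\int R_q\,g_q^2\,d\mu\,\frac{dq}{s_q},\label{eq:iso}\\
\E\bigl[\|g_t\|^2\bigm|\F_r\bigr]&\le(s_r/s_t)^\alpha\,\|g_r\|^2 .\label{eq:growth}
\end{align}
In particular, $s_t^\alpha M_t^2$ is a supermartingale in the semidefinite order.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
By definition, $\int ug_t\,d\nu_t=b$ for all $t$. Between accepted points, the derivative of $\nu_t$ is $-\mu$. Differentiating the identity gives
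\begin{equation}\label{eq:drift}
\frac{d\theta_t}{dt}=-M_t\int ug_t\,d\mu .
\end{equation}
At an accepted point $(x,a,t)$, write $\kappa=\kappa_{t-}(x)$, $\psi=\psi(a/(c\kappa))$ and $\omega=\omega(a,\kappa)$. Then $1+\omega\kappa=1/(1-\psi)$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
M_tu(x)=(1-\psi)\,M_{t-}u(x).
\end{equation}
Also $\int ug_{t-}\,d\nu_t=b+\omega u(x)g_{t-}(x)$, so $Z_t(\theta_t-\theta_{t-})=\omega u(x)g_{t-}(x)$. By \eqref{eq:sm}, the jump of $\theta$ equals
\[
H(x,a,t)=\psi\Bigl(\frac a{c\,\kappa_{t-}(x)}\Bigr)\frac{M_{t-}u(x)}{\kappa_{t-}(x)}\,g_{t-}(x).
\]
We set $H=0$ where $u(x)=0$. The function $H$ is predictable and vanishes at rejected points. Substituting $a=c\,\kappa_{t-}(x)v$ and using \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:moments}
\iint H\,da\,d\mu=M_{t-}\int ug_{t-}\,d\mu,\qquad
\iint|H|^2\,da\,d\mu=\frac\alpha{s_t}\int R_{t-}\,g_{t-}^2\,d\mu\le\frac\alpha{s_t}\|g_{t-}\|^2 .
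\end{equation}
The first integral converges absolutely by the Cauchy--Schwarz inequality, and it is the negative of the drift \eqref{eq:drift}. Hence $\theta_t-\theta_0$ is the compensated Poisson integral of $H$.

To check integrability, let $\sigma$ be the first time at which $|\theta_t|\ge L$, where $L>|\theta_0|$. The stopped integrand is square integrable on $[0,t]$ by \eqref{eq:moments}, so Lemma~\ref{lem:poisson} applies to it. Since $g_t-g_0=-u^\top(\theta_t-\theta_0)$, we get
\[
\E\|g_{t\wedge\sigma}\|^2=\|g_0\|^2+\E|\theta_{t\wedge\sigma}-\theta_0|^2\le\|g_0\|^2+\alpha\int_0^t\E\|g_{q\wedge\sigma}\|^2\,\frac{dq}{s_q}.
\]
Gr\"onwall's inequality, followed by Fatou's lemma as $L\to\infty$, gives $\E\|g_t\|^2\le s_t^{-\alpha}\|g_0\|^2$.

So Lemma~\ref{lem:poisson} applies without stopping, which proves the martingale property and \eqref{eq:iso}. The same Gr\"onwall argument, started at time $r$ on an arbitrary event of $\F_r$, proves \eqref{eq:growth}. For $f=0$ we have $\|g_t\|^2=b^\top M_t^2b$, which gives the last claim.
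\end{proof}

The bound \eqref{eq:growth} uses only $R_t\le1$, and it diverges as $t\to1$. To obtain a uniform bound we use that $R_t$ is usually small. Put $t_k=1-32^{-k}$. Lemma~\ref{lem:decay} below shows that, for every $x$,
\begin{equation}\label{eq:decay}
\E\bigl[R_t(x)\bigm|\F_{t_j}\bigr]\le4^{-(k-j)}\qquad\text{whenever }0\le j\le k\text{ and }t_k\le t<1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $A_k=(\E\|g_{t_{k+1}}-g_{t_k}\|^2)^{1/2}$, which is finite by Lemma~\ref{lem:mart}. For $t\in[t_k,t_{k+1}]$, write
\[
g_t=g_0+\sum_{j<k}(g_{t_{j+1}}-g_{t_j})+(g_t-g_{t_k}).
\]
The first term is deterministic and the $j$th summand is $\F_{t_{j+1}}$-measurable, so \eqref{eq:decay} applies to them. For the last term we use $R_t\le1$ and $\E\|g_t-g_{t_k}\|^2\le A_k^2$. Minkowski's inequality gives
\[
\Bigl(\E\int R_t\,g_t^2\,d\mu\Bigr)^{1/2}\le2^{-k}\|g_0\|+\sum_{j<k}2^{-(k-j-1)}A_j+A_k .
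\]
Insert this in \eqref{eq:iso}, and note that $\int_{t_k}^{t_{k+1}}dq/s_q=\log32$. With $\eta^2=\alpha\log32\le25/(4c)\le1/36$, we find
\[
A_k\le\eta\Bigl(2^{-k}\|g_0\|+A_k+\sum_{j<k}2^{-(k-j-1)}A_j\Bigr).
\]
Let $B_m=(\sum_{k\le m}A_k^2)^{1/2}$. The sequence $(2^{-k})_{k\ge0}$ has $\ell^2$ norm $2/\sqrt3$. The convolution kernel $(1,1,\frac12,\frac14,\dots)$ has $\ell^1$ norm $3$. By Young's inequality,
\[
B_m\le\eta\Bigl(\frac2{\sqrt3}\|g_0\|+3B_m\Bigr).
\]
Since $3\eta\le\frac12$, it follows that $B_m^2\le\frac{16}3\eta^2\|g_0\|^2\le\frac{100}{3c}\|g_0\|^2$. Martingale increments are orthogonal, so $\E|\theta_t-\theta_0|^2\le B_m^2$ for all $t\le t_{m+1}$.
\end{proof}

\subsection{Auxiliary Lemmas for a Fixed Model}\label{sec:aux}

It remains to prove \eqref{eq:decay}. Lemma~\ref{lem:mart} controls the numerator of $R_t$, and the next lemma controls its denominator.

\begin{lemma}\label{lem:inverse}
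If $u(x)\ne0$ and $r\le t<1$, then $\E[1/\kappa_t(x)\mid\F_r]\le\sqrt2/\kappa_r(x)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
For $\kappa>0$,
\[
\int_0^\infty\omega(a,\kappa)\,da=c\int_0^1\frac{\psi}{1-\psi}\,dv\le\frac1{1-3/c}\le\sqrt2 .
\]
By the compensation formula and the bound $(t-r)I\preceq s_rI\preceq Z_r$,
\[
\E[Z_t\mid\F_r]\preceq Z_r+(\sqrt2-1)(t-r)I\preceq\sqrt2\,Z_r .
\]
Let $y=M_ru(x)$, so that $y^\top u(x)=y^\top Z_ry=\kappa_r(x)$. The Cauchy--Schwarz inequality gives $\kappa_r(x)^2\le(y^\top Z_ty)\,\kappa_t(x)$. Divide by $\kappa_r(x)^2\kappa_t(x)$ and take conditional expectations.
\end{proof}

\begin{lemma}\label{lem:decay}
The bound \eqref{eq:decay} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
We may assume that $u(x)\ne0$ and $k>j$. Let $r=t_j$, and omit $x$ from the notation. We use $R_t\le\sqrt{R_t}$, the Cauchy--Schwarz inequality, and Lemmas~\ref{lem:mart} and~\ref{lem:inverse}:
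\[
\E[R_t\mid\F_r]^2\le s_t\,\E\bigl[|M_tu|^2\bigm|\F_r\bigr]\,\E\bigl[\kappa_t^{-1}\bigm|\F_r\bigr]\le\sqrt2\,(s_t/s_r)^{1-\alpha}R_r .
\]
Here $R_r\le1$, $s_t/s_r\le32^{-(k-j)}$ and $1-\alpha\ge9/10$. Hence $\E[R_t\mid\F_r]\le2^{1/4}\,2^{-9(k-j)/4}\le4^{-(k-j)}$.
\end{proof}

\subsection{Main Result for a Rotating Model}\label{sec:rot}

A rotation changes $\kappa_t$ in two ways. It moves the features, and it changes the weights of the points accepted before time $t$. The second effect feeds back on itself. We show that it amplifies the first by a factor of at most about $s_t^{-8/9}$, which is integrable in $t$.

\begin{proof}[Proof of Proposition~\ref{prop:rot}]
Run the sampler for every $V^\tau$ with the same process $\Pi$, using the displayed basis $u^\tau$.

\smallskip
\noindent\textbf{Step 1: differentiability.} Fix $T<1$. Up to time $T$, every point accepted for any $\tau$ satisfies $a<c\,(|u(x)|^2+z(x)^2)/s_T$. Almost surely there are finitely many such points. Give each of them the weight $\omega(a,\kappa^\tau_{t-}(x))$, which is zero if the point is rejected. Since $\omega(a,\cdot)$ is continuously differentiable, induction over these points shows that the weights, $M_t^\tau$ and $\kappa_t^\tau(x)$ are continuously differentiable in $\tau$. We denote this derivative by a dot. The function $\dot\kappa^\tau_{t-}(x)$ is predictable, being a limit of predictable difference quotients.

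A point $(x,a,t)$ lies in $S(V^0)\sd S(V^\varphi)$ exactly when $a/c$ lies between $\kappa^0_{t-}(x)$ and $\kappa^\varphi_{t-}(x)$. The compensation formula and Tonelli's theorem give
\begin{equation}\label{eq:count}
\E\,\#\bigl(S(V^0)\sd S(V^\varphi)\bigr)=c\int_0^1\E\int|\kappa_t^\varphi-\kappa_t^0|\,d\mu\,dt
\le c\int_0^\varphi\!\!\int_0^1\E\int|\dot\kappa_t^\tau|\,d\mu\,dt\,d\tau .
\end{equation}

\noindent\textbf{Step 2: the derivative.} Fix $\tau$ and drop it from the notation. We have $\dot u=\zeta e_1$, where $e_1$ is the first coordinate vector and $\zeta$ is a function of norm one orthogonal to $V^\tau$. Rejected points have $\partial_\kappa\omega=0$. So \eqref{eq:state} gives
\[
\dot Z_t=\int\zeta\,(e_1u^\top+ue_1^\top)\,d\nu_t+\sum_{T_i\le t}\dot\omega_i\,u(x_i)u(x_i)^\top,
\qquad
\dot\omega_i=\partial_\kappa\omega\bigl(a_i,\kappa_{T_i-}(x_i)\bigr)\,\dot\kappa_{T_i-}(x_i),
\]
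where $T_1<T_2<\cdots$ are the times of the accepted points. Let $g_t$ be the function \eqref{eq:theta} for $f=\zeta$ and $b=0$, so that $g_0=\zeta$. From $\dot\kappa_t=2\dot u^\top M_tu-u^\top M_t\dot Z_tM_tu$ we get
\[
\dot\kappa_t(x)=2\bigl(e_1^\top M_tu(x)\bigr)\,g_t(x)-\sum_{T_i\le t}\dot\omega_i\bigl(u(x_i)^\top M_tu(x)\bigr)^2 .
\]
Since $\int uu^\top d\mu=I$, this yields
\begin{equation}\label{eq:deriv}
\int|\dot\kappa_t|\,d\mu\le2\,|M_te_1|\,\|g_t\|+\sum_{T_i\le t}|\dot\omega_i|\,|M_tu(x_i)|^2 .
\end{equation}
By \eqref{eq:growth}, both $\E|M_te_1|^2$ and $\E\|g_t\|^2$ are at most $s_t^{-\alpha}$. So the first term has expectation at most $2s_t^{-\alpha}$.

\smallskip
\noindent\textbf{Step 3: the feedback.} Let $n_t$ be the number of points accepted up to time $t$, and define
\[
D_m(t)=\E\Bigl[\mathbf 1\{n_t\le m\}\int|\dot\kappa_t|\,d\mu\Bigr]\quad(m\ge0),\qquad D_{-1}=0 .
\]
On the event $\{n_t\le m\}$, the sum in \eqref{eq:deriv} contains only indices $i\le m$. The supermartingale $s_q^\alpha M_q^2$ is right-continuous and bounded on $[0,t]$, and $x_i$ and $\dot\omega_i$ are $\F_{T_i}$-measurable. On $\{T_i\le t\}$, optional sampling, \eqref{eq:sm} and $R_{T_i-}\le1$ give
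\[
\E\bigl[|M_tu(x_i)|^2\bigm|\F_{T_i}\bigr]
\le\Bigl(\frac{s_{T_i}}{s_t}\Bigr)^{\alpha}|M_{T_i}u(x_i)|^2
\le\Bigl(\frac{s_{T_i}}{s_t}\Bigr)^{\alpha}\frac{(1-\psi_i)^2\,\kappa_{T_i-}(x_i)}{s_{T_i}},
\]
where $\psi_i=\psi\bigl(a_i/(c\,\kappa_{T_i-}(x_i))\bigr)$. Put
\[
J(a,\kappa)=\kappa\,\bigl(1-\psi(a/(c\kappa))\bigr)^2\,|\partial_\kappa\omega(a,\kappa)|,\qquad J(a,0)=0 .
\]
The function $J$ vanishes at rejected points, and $i\le m$ means $n_{T_i-}\le m-1$. Therefore
\begin{equation}\label{eq:feedback}
D_m(t)\le2s_t^{-\alpha}+s_t^{-\alpha}\,\E\sum_{\substack{(x,a,r)\in\Pi\\ r\le t}}\mathbf 1\{n_{r-}\le m-1\}\,s_r^{\alpha-1}\,J\bigl(a,\kappa_{r-}(x)\bigr)\,|\dot\kappa_{r-}(x)| .
\end{equation}
With $v=a/(c\kappa)$, differentiating \eqref{eq:weight} gives
\[
\partial_\kappa\omega=-\frac{\psi(1-\psi)+v\psi'}{\kappa^2(1-\psi)^2}.
\]
By \eqref{eq:psi}, for every $\kappa>0$,
\[
\int_0^\infty J(a,\kappa)\,da=c\int_0^1\bigl|(v\psi)'-\psi^2\bigr|\,dv\le\frac89+\alpha=:\gamma .
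\]
The summand in \eqref{eq:feedback} is predictable, so the compensation formula gives
\begin{equation}\label{eq:volterra}
D_m(t)\le s_t^{-\alpha}\Bigl(2+\gamma\int_0^ts_r^{\alpha-1}D_{m-1}(r)\,dr\Bigr).
\end{equation}

\noindent\textbf{Step 4: conclusion.} Since $1+\gamma\int_0^ts_r^{-1-\gamma}\,dr=s_t^{-\gamma}$, induction on $m$ in \eqref{eq:volterra} shows that $D_m(t)\le2s_t^{-\alpha-\gamma}$. By monotone convergence,
\[
\E\int|\dot\kappa_t|\,d\mu\le2\,s_t^{-8/9-2\alpha}.
\]
The integral of the right side over $t\in(0,1)$ is $2/(\frac19-2\alpha)$, which is at most $22$ because $\alpha\le1/125$. The proposition follows from \eqref{eq:count}.
\end{proof}

\subsection{Better constants for nested models}\label{sec:nested}

Both parts of Theorem~\ref{thm:nested} use the following Poisson form of the recycled Christoffel sampling of \cite{abc,mig}. Take a Poisson process on $X\times(0,\infty)$ with intensity $d\mu\,da$. At step $d$, list the locations $x$ of its points with $a<\lambda\ell_{V_d}(x)$. We call this list a \emph{leverage sample of rate $\lambda$}. It consists of a Poisson number, with mean $\lambda d$, of independent draws from $\ell_{V_d}\,d\mu/d$. The lists are nested, because $\ell_{V_d}$ increases with $d$.

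For part (a) we use a rough estimator as a control variate, a classical device that appears for $L^2$ approximation in \cite{krieg}.

\begin{proof}[Proof of Theorem~\ref{thm:nested}(a)]
Let $\widetilde f_d=\widehat f_{V_d}$ be the estimator \eqref{eq:ls} with $c=225/\sqrt\varepsilon$. By Theorem~\ref{thm:main},
\[
\E\|f-\widetilde f_d\|^2\le(1+\sqrt\varepsilon)\|f-P_{V_d}f\|^2 .
\]
By Corollary~\ref{cor:seq}, its first $d$ steps cost at most $4050\,d/\sqrt\varepsilon$ labels. Let $L_d$ be an independent leverage sample of rate $\lambda=(1+\sqrt\varepsilon)/\varepsilon$, which costs at most $d/\varepsilon+d/\sqrt\varepsilon$ labels in total. With $u$ an orthonormal basis of $V_d$, set
\[
\widehat f_d=\widetilde f_d+u^\top\sum_{x\in L_d}\frac{u(x)\,(f-\widetilde f_d)(x)}{\lambda\,\ell_{V_d}(x)} .
\]
Condition on $\widetilde f_d$. By the formulas for the mean and variance of a Poisson sum, $\widehat f_d$ has mean $\widetilde f_d+P_{V_d}(f-\widetilde f_d)=P_{V_d}f$, and
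\[
\E\bigl[\|\widehat f_d-P_{V_d}f\|^2\bigm|\widetilde f_d\bigr]=\int_{\{\ell_{V_d}>0\}}\frac{|u|^2(f-\widetilde f_d)^2}{\lambda\,\ell_{V_d}}\,d\mu\le\frac{\|f-\widetilde f_d\|^2}{\lambda}.
\]
The expectation of the right side is at most $\varepsilon\|f-P_{V_d}f\|^2$.
\end{proof}

For part (b) we use two independent samples whose Gram matrices have a bounded first inverse moment. The next lemma, proved in Appendix~\ref{app:aux}, combines their normal equations so that no higher moment is needed.

\begin{lemma}\label{lem:syl}
Let $(G_1,\xi_1)$ and $(G_2,\xi_2)$ be independent and identically distributed, with $G_i\succ0$, $\xi_i\in\R^d$ and $\E G_i^{-1}\preceq\lambda^{-1}I$. Let $Y$ solve $G_2Y+YG_1=I$. Then $K=YG_1+Y^\top G_2$ is invertible, and
\[
\E\bigl|K^{-1}(Y\xi_1+Y^\top\xi_2)\bigr|^2\le\lambda^{-1}\,\E\bigl[\xi_1^\top G_1^{-1}\xi_1\bigr].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nested}(b)]
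By Lemma~\ref{lem:volume}(a), we can maintain nested volume samples of $V_1,V_2,\dots$, adding one point per step. The step from $d-1$ to $d$ uses only $V_{d-1}$ and $V_d$. Append an independent leverage sample of rate $\lambda$. Let $L^{(1)}$ and $L^{(2)}$ be two independent copies of the resulting list at step $d$. The lists only grow with $d$, so $\E N_d\le(2+2\lambda)d$.

Write $\ell=\ell_{V_d}$ and $f=u^\top\theta+h$ with $h\perp V_d$. Define
\[
G_i=\sum_{x\in L^{(i)}}\frac{u(x)u(x)^\top}{\ell(x)},\qquad
y_i=\sum_{x\in L^{(i)}}\frac{u(x)f(x)}{\ell(x)},\qquad
\xi_i=y_i-G_i\theta=\sum_{x\in L^{(i)}}\frac{u(x)h(x)}{\ell(x)} .
\]
With $Y$ and $K$ as in Lemma~\ref{lem:syl}, output $\widehat f_d=u^\top\widehat\theta$, where
\[
\widehat\theta=K^{-1}(Yy_1+Y^\top y_2)=\theta+K^{-1}(Y\xi_1+Y^\top\xi_2).
\]
Let $P$ be the size of the leverage sample, a Poisson variable with mean $\lambda d$. Lemma~\ref{lem:volume}(b) gives
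\[
\E G_i^{-1}\preceq\E\Bigl[\frac d{P+1}\Bigr]I=\frac{1-e^{-\lambda d}}{\lambda}\,I\preceq\lambda^{-1}I .
\]
Next, $\xi_1^\top G_1^{-1}\xi_1$ is the squared length of an orthogonal projection of the vector $\bigl(h(x)/\sqrt{\ell(x)}\bigr)_{x\in L^{(1)}}$. The list has intensity $(1+\lambda)\ell\,d\mu$, so $\E[\xi_1^\top G_1^{-1}\xi_1]\le(1+\lambda)\|h\|^2$. Lemma~\ref{lem:syl} gives $\E|\widehat\theta-\theta|^2\le(1+1/\lambda)\|h\|^2$. Adding $\|h\|^2$ completes the proof.
\end{proof}

\appendix

\section{Implementation of the sampling rule}\label{app:impl}

Assume exact arithmetic, and that we can evaluate $u$ and draw from $\ell_V\,d\mu/d$. On a finite data set, a QR factorization provides both.

For $j=0,1,2,\dots$, reveal $\Pi$ in the region $\{a<c\,2^j\ell_V(x)\}$. To do so, draw a fresh Poisson process in this region, discard its points in regions revealed earlier for this or any other model, and use the stored points there instead. Run \eqref{eq:rule} on the points of the region. Stop if $0\prec M_t\preceq2^jI$ throughout the run. Since $M_t$ increases between accepted points, it suffices to check this just before each of them and as $t\to1$. When the check succeeds, no point outside the region could have been accepted, so the output is exactly $S(V)$.

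The check succeeds whenever the true process satisfies $\sup_t\|M_t\|_F\le2^j$. By Theorem~\ref{thm:fixed} and Doob's inequality, $\E\sup_t\|M_t\|_F^2\le4(1+34/c)d\le5d$. So round $j$ is reached with probability at most $p_j=\min\{1,20d\,4^{-j}\}$. It examines a Poisson number of points with mean $cd2^j$. By H\"older's inequality, the expected number of points examined in all rounds is
\[
O\Bigl(\sum_{j\ge0}cd\,2^j\,p_j^{3/4}\Bigr)=O(cd^{3/2}).
\]
Each point costs $O(d^3)$ operations, in addition to sorting and to the comparisons with earlier regions.

\section{Proofs of auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:syl}]
Let $G_1=\sum_ip_iP_i$ and $G_2=\sum_jq_jQ_j$ be the spectral decompositions. Then $Y=\sum_{i,j}Q_jP_i/(p_i+q_j)$. Adding the equation for $Y$ to its transpose gives $K+K^\top=2I$. Hence $|Kv|\,|v|\ge v^\top Kv=|v|^2$ for all $v$, so $K^{-1}$ exists and is a contraction.

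Let $\pi_0$ be the probability measure on $\R$ with density $1/\cosh(\pi\tau)$. Its characteristic function at $y$ is $1/\cosh(y/2)$. Taking $y=\log(p_i/q_j)$ gives the classical representation (see \cite{bhatia})
\[
Y=\frac12\int G_2^{-1/2-\mathrm i\tau}\,G_1^{-1/2+\mathrm i\tau}\,d\pi_0(\tau).
\]
The complex vector $w_\tau=G_1^{-1/2+\mathrm i\tau}\xi_1$ is independent of $G_2$ and has squared norm $\xi_1^\top G_1^{-1}\xi_1$. By Jensen's inequality,
\[
\E|Y\xi_1|^2\le\frac14\int\E\bigl[w_\tau^*G_2^{-1}w_\tau\bigr]\,d\pi_0(\tau)\le\frac1{4\lambda}\,\E\bigl[\xi_1^\top G_1^{-1}\xi_1\bigr].
\]
Exchanging the two samples replaces $Y$ by $Y^\top$, so $\E|Y^\top\xi_2|^2$ obeys the same bound. Now use $|v+w|^2\le2|v|^2+2|w|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
On block $i$, let $f$ be a constant $\beta_i\sim\mathcal N(0,\sigma^2)$ plus standard Gaussian noise at each point, with all variables independent. Then $\E\|f-P_Vf\|^2=d(n-1)$.

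Let $N_i$ be the number of distinct labels read in block $i$, and let $N=\sum_iN_i$. Given the transcript, $\beta_i$ has variance $1/(N_i+\sigma^{-2})$, even if the queries are adaptive. So the average of $f$ over block $i$ has posterior variance at least
\[
\frac{(1-N_i/n)^2}{N_i+\sigma^{-2}}\ge\frac1{N_i+\sigma^{-2}}-\frac2n .
\]
The excess error $\|\widehat f-P_Vf\|^2$ is $n$ times the sum of the squared errors in the block averages. By \eqref{eq:goal} and Jensen's inequality,
\[
\varepsilon d\ge\sum_i\E\frac1{N_i+\sigma^{-2}}-\frac{2d}n\ge\frac{d^2}{\E N+d\sigma^{-2}}-\frac{2d}n .
\]
Bound $\E N$ by the worst-case expected label count and let $\sigma\to\infty$.
\end{proof}

\section{Poisson processes and volume sampling}

We collect the known results used above.

\begin{lemma}[{\cite[Chapter~II]{iw}}]\label{lem:poisson}
Let $H(x,a,t)$ be predictable with respect to $(\F_t)$. If $H\ge0$, then
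\begin{equation}\label{eq:comp}
\E\sum_{(x,a,t)\in\Pi}H(x,a,t)=\E\iiint H\,d\mu\,da\,dt .
\end{equation}
Suppose instead that $H$ is vector valued and that, over the time interval $[0,T]$, $\iiint|H|<\infty$ almost surely and $\E\iiint|H|^2<\infty$. Then the compensated integral
\[
I_t=\sum_{(x,a,r)\in\Pi,\ r\le t}H(x,a,r)-\int_0^t\!\!\iint H\,d\mu\,da\,dr
\]
is a martingale on $[0,T]$, and $\E|I_t|^2=\E\int_0^t\iint|H|^2\,d\mu\,da\,dr$.
\end{lemma}

The conditional forms follow on multiplying $H$ by $\mathbf 1\{t>r\}$ and by the indicator of an event of $\F_r$.

Let $X$ be finite. A \emph{volume sample} of a $d$-dimensional model $V$ is a random set $T\subset X$ of size $d$, drawn with probability $\det\bigl(\sum_{x\in T}\mu(\{x\})u(x)u(x)^\top\bigr)$. It contains a given point $x$ with probability $\mu(\{x\})\ell_V(x)$.

\begin{lemma}\label{lem:volume}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Lyons \cite{lyons}.)} If $V\subset W$, then volume samples of $V$ and $W$ can be coupled so that the first is contained in the second.
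\item[(b)] \textup{(Derezi\'nski, Warmuth and Hsu \cite{dwh}; see also \cite[Section~3]{dcmw}.)} If a list $L$ consists of a volume sample of $V$ and $p\ge0$ further independent draws from $\ell_V\,d\mu/d$, then
\[
\E\Bigl(\sum_{x\in L}\frac{u(x)u(x)^\top}{\ell_V(x)}\Bigr)^{-1}\preceq\frac d{p+1}\,I .
\]
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem{adcock} B.~Adcock. Optimal sampling for least-squares approximation. \emph{Found. Comput. Math.}, 2025.
\bibitem{abc} B.~Arras, M.~Bachmayr and A.~Cohen. Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{bss} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{cp} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019. arXiv:1711.10051.
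\bibitem{cm} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.
\bibitem{dcmw} M.~Derezi\'nski, K.~Clarkson, M.~Mahoney and M.~Warmuth. Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. \emph{COLT}, 2019. arXiv:1902.00995.
\bibitem{dw} M.~Derezi\'nski and M.~Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.} 19, 2018. arXiv:1806.01969.
\bibitem{dwh} M.~Derezi\'nski, M.~Warmuth and D.~Hsu. Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.} 23, 2022. arXiv:1907.03411.
\bibitem{dch} M.~Dolbeault and M.~A.~Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. \emph{SIAM J. Numer. Anal.} 62, 2024. arXiv:2306.07435.
\bibitem{dco} M.~Dolbeault and A.~Cohen. Optimal pointwise sampling for $L^2$ approximation. \emph{J. Complexity} 68, 2022.
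\bibitem{iw} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland, 1989.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.
\bibitem{krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 2019.
\bibitem{ky} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems. \emph{FOCS}, 2023.
\bibitem{ls} Y.~T.~Lee and H.~Sun. Constructing linear-sized spectral sparsification in almost-linear time. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{leg} C.~T.~Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{lyons} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98, 2003.
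\bibitem{mig} G.~Migliorati. Adaptive approximation by optimal weighted least-squares methods. \emph{SIAM J. Numer. Anal.} 57, 2019.
\end{thebibliography}

\end{document}
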